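\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\begin{document}
\title{A Short Proof of the Counterfactual Guarantee under Generally-Occurring Model Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Generally-Occurring Model Change}
\institute{}
\maketitle

\begin{abstract}
A counterfactual explanation tells a person how to obtain a different decision from a model, and the advice is useful only if it survives later updates of that model. Xu and Wu proved a probabilistic guarantee of this kind under Generally-Occurring Model Change. Their proof conditions on the updated model and applies McDiarmid's inequality to the sampled difference between the two models. In this paper, we give a simpler proof. We clip each term of the stability measure at zero, which produces one bounded function that does not involve the updated model and whose mean controls every possible update. The proof needs no conditioning and rests only on the Cauchy--Schwarz and Markov inequalities. It gives the full theorem with a smaller prefactor, and it remains valid when the updated model depends on the sampled points.

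\keywords{Explainable Artificial Intelligence \and Counterfactual Explanation \and Model Change}
\end{abstract}

\section{Introduction}
\subsection{Background}
Explainable artificial intelligence seeks to make automated decisions understandable to the people they affect. One of its main tools is the counterfactual explanation \cite{wachter}: given a rejected input, one exhibits a nearby input that the model accepts. Acting on such advice takes time, and the model may be retrained in the meantime. One therefore wants a lower bound on the output of the \emph{new} model at the counterfactual, obtained by evaluating only the \emph{old} model.

\subsection{Related Works}
Junqi Jiang et al. \cite{jiang} survey the robustness of counterfactual explanations. Sohini Upadhyay et al. \cite{upadhyay} treated bounded changes of the parameters, and Emily Black et al. \cite{black} related the consistency of a counterfactual to the Lipschitz constant of the model near it. Sanghamitra Dutta et al. \cite{dutta} proposed a sampling-based stability measure for tree ensembles. Faisal Hamman et al. \cite{hamman23} defined the stability measure used below and proved a guarantee for it, with Gaussian sampling, under Naturally-Occurring Model Change. Under other assumptions, Faisal Hamman et al. \cite{hamman25} and Sinjini Banerjee et al. \cite{banerjee} applied Hoeffding's inequality to related measures for fine-tuned models and for ensembles.

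The closest work is that of Ao Xu and Tieru Wu \cite{xuwu}, who introduced Generally-Occurring Model Change and proved the theorem studied here. Theirs is the only earlier proof of it that we know. We retain their change of measure by Cauchy--Schwarz and their tail bound for the distance between the models, as well as the Lipschitz comparison of \cite{hamman23}. Our new step is to clip the stability measure and integrate the Lipschitz comparison before any concentration argument is made.

\subsection{Our Paper's Contributions}
This paper makes two contributions.
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \cite{xuwu}. It removes McDiarmid's inequality, the conditioning on the new model, and the need for that model to be independent of the sample. The entire argument is in Section~\ref{sec:proof}.
\item We test the argument on two examples. The first shows that the central estimate of the earlier proof can fail in situations that our proof covers. The second shows that the theorem contains a binomial tail bound, so that some sampling estimate is unavoidable.
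\end{enumerate}

\section{Preliminaries}
We follow the notation of \cite{hamman23,xuwu}. Let $\mu$ be the data distribution on an instance space $\mathcal X\subseteq\mathbb R^d$. A \emph{model} is a measurable function from $\mathcal X$ to $[0,1]$. The original model $m$ is fixed, and the updated model $M$ is random. As usual, its values $M(x)$ and the distance
\[
D:=\|m-M\|_{L^2(\mu)}
\]
are taken to be random variables. In \cite{xuwu} the model $m$ is also assumed to be Lipschitz, which we will not need.

\subsection{Counterfactual Explanations}
A counterfactual for an instance $x_0$ with $m(x_0)<1/2$ is a point $x\in\mathcal X$ with $m(x)\ge 1/2$, usually chosen as close to $x_0$ as possible. How $x$ was found is irrelevant below, so it may be any fixed point of $\mathcal X$.

\subsection{Sampling and Stability}
Let $X_1,\dots,X_k$ be i.i.d. with law $\tilde\mu\ll\mu$, and put
\[
\kappa:=\|d\tilde\mu/d\mu\|_{L^2(\mu)} .
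\]
We allow $\kappa=\infty$, with the convention $0\cdot\infty=0$.
\begin{definition}[Stability, \cite{hamman23,xuwu}]
For a constant $\gamma\ge0$, the stability of $x$ is
\[
R:=\frac1k\sum_{i=1}^k\bigl(m(X_i)-\gamma\|x-X_i\|_2\bigr).
\]
\end{definition}

\section{Main Results}
\subsection{Generally-Occurring Model Change}
\begin{definition}[Generally-Occurring Model Change, \cite{xuwu}]\label{def:gomc}
The change from $m$ to $M$ is generally-occurring, with constants $\delta,\nu,\gamma\ge0$, if it satisfies:
\begin{enumerate}
\item Expectation condition: $\mathbb E D\le\delta$.
\item Subgaussian condition: $\mathbb E\,e^{\lambda(D-\mathbb ED)}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$.
\item Lipschitz condition: every realization of $M$ is $\gamma$-Lipschitz.
\end{enumerate}
\end{definition}
We have written the second condition in the centered form in which \cite{xuwu} applies it. We use it only for $\lambda>0$. In that range it also follows from the uncentered form, because $\mathbb ED\ge0$, so both readings are covered.

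\subsection{Probabilistic Guarantee}
In the above notation, the main theorem of Xu and Wu is the following.
\begin{theorem}[Xu and Wu {\cite[Theorem 2]{xuwu}}]\label{thm:old}
Under generally-occurring model change, for all $x\in\mathcal X$ and $\varepsilon,\ell>0$,
\[
\Pr\bigl(R-M(x)\ge\varepsilon+(\delta+\ell\nu)\kappa\bigr)\le 2e^{-k\varepsilon^2/2}+e^{-\ell^2/2},
\]
where both $M$ and the sample are random.
\end{theorem}
We prove a slightly stronger statement, which contains Theorem~\ref{thm:old}.
\begin{theorem}[Main Theorem]\label{thm:main}
Under generally-occurring model change, and whatever the dependence between $M$ and $(X_1,\dots,X_k)$, for all $x\in\mathcal X$ and $\varepsilon,\ell>0$,
\begin{equation}\label{eq:main}
\Pr\bigl(R-M(x)\ge\varepsilon+(\delta+\ell\nu)\kappa\bigr)\le e^{-k\varepsilon^2/2}+e^{-\ell^2/2}.
\end{equation}
\end{theorem}

\textbf{Proofs Comparison.} Following \cite{hamman23}, the proof in \cite{xuwu} bounds $R-M(x)$ by $\psi:=\frac1k\sum_i(m(X_i)-M(X_i))$ and then establishes
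\begin{equation}\label{eq:psi}
\Pr\bigl(\psi\ge\varepsilon+(\delta+\ell\nu)\kappa\bigr)\le 2e^{-k\varepsilon^2/2}+e^{-\ell^2/2}.
\end{equation}
Our proof is simpler in two respects.
\begin{enumerate}[i.]
\item The variable $\psi$ mixes the two sources of randomness. To handle it, \cite{xuwu} proves a deviation bound conditional on each realization of $M$, and then averages over $M$, splitting the average according to the size of $D$. This tacitly uses the independence of $M$ and the sample. We never form $\psi$: one deterministic inequality leaves an event about the sample alone and an event about $M$ alone.
\item The conditional bound in \cite{xuwu} invokes McDiarmid's inequality \cite{mcdiarmid}, whose standard proof uses a martingale and Hoeffding's lemma. We use none of these. The only sampling estimate we need is proved in full in a few lines.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
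The sampling estimate is a weak form of Hoeffding's inequality \cite{hoeffding} and is not new. Its proof is Chernoff's method \cite{chernoff} with a second-order bound on the exponential; Maurer \cite{maurer} treats lower tails in a similar way.

\begin{lemma}[Sample Mean Bound]\label{lem:mean}
If $Y_1,\dots,Y_k$ are i.i.d. in $[0,1]$ with mean $a$, then $\Pr\bigl(\frac1k\sum_iY_i\ge a+\varepsilon\bigr)\le e^{-k\varepsilon^2/2}$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
Integrating $1\le\frac1{1+t}+t$ over $[0,u]$ gives $u\le\ln(1+u)+u^2/2$ for $u\ge0$. Taking $u=\varepsilon Y_i\le\varepsilon$, we get
$\mathbb E\,e^{\varepsilon Y_i}\le(1+\varepsilon a)\,e^{\varepsilon^2/2}\le e^{\varepsilon a+\varepsilon^2/2}$.
By Markov's inequality for $\prod_ie^{\varepsilon Y_i}$, the probability is at most
$e^{-k\varepsilon(a+\varepsilon)}\,e^{k(\varepsilon a+\varepsilon^2/2)}=e^{-k\varepsilon^2/2}$. \qed
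\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Define the non-random function and number
\[
h(y):=\max\{m(y)-\gamma\|x-y\|_2,\;0\}\in[0,1],\qquad a:=\int h\,d\tilde\mu .
\]
Since $M$ is $\gamma$-Lipschitz, $m(y)-\gamma\|x-y\|_2\le M(x)+|m(y)-M(y)|$ for every $y\in\mathcal X$. The right side is nonnegative, so it also bounds $h(y)$. Integrating against $\tilde\mu$ and applying Cauchy--Schwarz, we find that every realization of $M$ satisfies
\begin{equation}\label{eq:key}
a\le M(x)+\int|m-M|\,\frac{d\tilde\mu}{d\mu}\,d\mu\le M(x)+\kappa D .
\end{equation}
Hence, on the event in (\ref{eq:main}), either $D>\delta+\ell\nu$ or $R\ge a+\varepsilon$. As $R\le\frac1k\sum_ih(X_i)$ and $\mathbb ED\le\delta$, the probability of that event is at most
\[
\Pr\Bigl(\frac1k\sum_{i=1}^kh(X_i)\ge a+\varepsilon\Bigr)+\Pr\bigl(D-\mathbb ED>\ell\nu\bigr).
\]
The first term is at most $e^{-k\varepsilon^2/2}$ by Lemma~\ref{lem:mean}. If $\nu>0$, Markov's inequality and the subgaussian condition at $\lambda=\ell/\nu$ bound the second by $e^{-\lambda\ell\nu+\lambda^2\nu^2/2}=e^{-\ell^2/2}$. If $\nu=0$, the subgaussian condition also holds with every $\nu'>0$, and the same bound follows on letting $\nu'\downarrow0$. \qed
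\end{proof}

\begin{remark}\label{rem:hoeffding}
Under the hypotheses of Lemma~\ref{lem:mean}, Hoeffding's inequality \cite[Theorem 1]{hoeffding} gives the bound $e^{-2k\varepsilon^2}$. Quoting it in place of the lemma improves the right side of (\ref{eq:main}) to $e^{-2k\varepsilon^2}+e^{-\ell^2/2}$.
\end{remark}

\begin{remark}
One sample serves all updates at once. Whenever $R<a+\varepsilon$, Equation~(\ref{eq:key}) shows that \emph{every} $\gamma$-Lipschitz model $f$ satisfies $f(x)>R-\varepsilon-\kappa\|m-f\|_{L^2(\mu)}$. This is why the dependence between $M$ and the sample does not matter.
\end{remark}

\section{Case Study: Two Extreme Model Changes}
This section is not needed for the proof. It examines the step that we removed and the step that we kept.

\subsection{Problem Setting and Assumptions}
\paragraph{Example A (an update that sees the sample).}
Let $\mu=\tilde\mu$ be uniform on $\mathcal X=[0,1]$, so that $\kappa=1$. Take $m\equiv1$, $\gamma=32k$ and
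\[
M(y)=\min\bigl\{1,\;\gamma\min_i|y-X_i|\bigr\}.
\]

\paragraph{Example B (a deterministic update).}
Let $\mathcal X=\{-1,0,1\}$ and $\gamma=1$. At these three points, let $m$ take the values $0,1,1$ and let $M$ take the values $0,0,1$. Both models are $1$-Lipschitz, and $x=0$ is the closest counterfactual for $-1$. For $p,q\in(0,1)$, give the three points the masses $0,p,1-p$ under $\tilde\mu$ and $0,q,1-q$ under $\mu$.

\subsection{Theoretical Results}
The first example shows that Theorem~\ref{thm:main} cannot be reached through (\ref{eq:psi}). It does not contradict \cite{xuwu} in the independent setting intended there.
\begin{proposition}
Example A is a generally-occurring model change with $\delta=1/4$ and $\nu=1/8$. For $k\ge8$, it violates (\ref{eq:psi}) at $\varepsilon=1/2$ and $\ell=2$.
\end{proposition}
\begin{proof}
The model $M$ is $\gamma$-Lipschitz. The function $m-M$ takes values in $[0,1]$ and vanishes outside $k$ intervals of length $2/\gamma$, so $D^2\le2k/\gamma=1/16$. Hoeffding's lemma \cite{hoeffding} states that a random variable $Z\in[0,b]$ satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2b^2/8}$ for all real $\lambda$. With $Z=D$ and $b=1/4$, this gives $\nu=1/8$. Since $M(X_i)=0$ for all $i$, we always have $\psi=1=\varepsilon+(\delta+\ell\nu)\kappa$. The left side of (\ref{eq:psi}) is therefore $1$, while the right side is at most $2e^{-1}+e^{-2}<1$. \qed
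\end{proof}

The second example shows that any proof of Theorem~\ref{thm:old} also proves an exponential tail bound for the binomial distribution.
\begin{proposition}
Suppose that (\ref{eq:main}) holds for all deterministic generally-occurring model changes with right side $\beta(k,\varepsilon)+e^{-\ell^2/2}$. Then, for every $p\in(0,1)$, a variable $B\sim\mathrm{Bin}(k,p)$ satisfies
\[
\Pr(B/k>p+\varepsilon)\le\beta(k,\varepsilon).
\]
In particular, if $\beta(k,\varepsilon)=Ce^{-ck\varepsilon^2}$ with absolute constants $C$ and $c$, then $c\le2$. Thus the constant $2$ in the exponent in Remark~\ref{rem:hoeffding} is optimal.
\end{proposition}
\begin{proof}
In Example B we may take $\delta=D=\sqrt q$ and $\nu=0$. We have $M(x)=0$ and $R=B/k$, where $B$ counts the indices $i$ with $X_i=0$. Letting $\ell\to\infty$ gives $\Pr(B/k\ge\varepsilon+\delta\kappa)\le\beta(k,\varepsilon)$. As $q\downarrow0$,
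\[
\delta\kappa=\Bigl(p^2+\frac{q(1-p)^2}{1-q}\Bigr)^{1/2}\;\downarrow\;p,
\]
which proves the first claim. For the second, take $p=1/2$ and $\varepsilon=t/(2\sqrt k)$ with $t>0$, and let $k\to\infty$. The central limit theorem gives $\Pr(N>t)\le Ce^{-ct^2/4}$ for a standard normal $N$. Since $\ln\Pr(N>t)\sim-t^2/2$ as $t\to\infty$, we obtain $c\le2$. \qed
\end{proof}

\section{Conclusion}
The guarantee of Xu and Wu follows from the deterministic inequality (\ref{eq:key}) and two applications of Markov's inequality. Clipping the stability measure separates the sample from the updated model, which removes the conditioning from the proof and extends the guarantee to updates that depend on the sample.

\textbf{Future Work.} As in \cite{xuwu}, the point $x$ is fixed before the sample is drawn. Algorithms that search for a counterfactual by maximizing its stability would benefit from a bound that is also uniform in $x$. By (\ref{eq:key}), it would suffice to control the sample means of the functions $h$ as $x$ varies, a question that does not involve the updated model.

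\end{document}
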